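# The Computational Cost of Overlapping Scales in Non-Uniform Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a non-uniform diffusion model, different parts of the data carry different amounts of noise. Denoising then requires inferring coarse variables from their nonlinear effect on finer ones. We determine the worst-case cost of this inference in terms of one dimension-free parameter, the *leakage* $\lambda$. For every multi-scale flow with $\lambda\le1$, polynomially many evaluations of the flow suffice to sample the denoising distribution with KL error $Ce^{-c/\lambda}$ per coordinate. No convexity or smoothness is assumed. Conversely, there are flows on which an error of $e^{-C/\lambda}$ per coordinate survives exponentially many evaluations. This lower bound needs no hardness assumption. The best attainable error is therefore $e^{-\Theta(1/\lambda)}$, and no fixed positive leakage makes it vanish. In dimension $d$, accurate denoising passes from polynomial to stretched-exponential cost at $\lambda\asymp1/\log d$.

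## 1. Introduction

Diffusion models reduce generation to denoising [2]. Most of their theory takes an accurate denoiser as given. Whether one can be computed depends on both the data and the forward process.

Batzolis, Stanczuk, Schönlieb and Etmann [1] let different parts of the input diffuse at different speeds. Their multi-scale model generates coarse coefficients ahead of fine ones. Their conditional estimator diffuses the condition at its own speed, in the hope of making the estimation problem easier. They bound the sampling error in terms of the score error, but leave open how the speeds affect the difficulty of denoising. In a strict cascade [3, 4], each scale is finished before the next begins, so nothing has to be inferred from fine to coarse. How much overlap between the scales can a model afford?

Denoising can meet first-order phase transitions [5], and posterior sampling is cryptographically hard in general [6]. Positive results use global or local log-concavity [7, 8], or the structure of particular mean-field models [9, 10]. For an arbitrary Lipschitz nonlinearity in dimension $n$, we know of no published guarantee beyond signal-to-noise ratios of order $(\log n)/n$, where importance sampling applies.

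In this work we allow an arbitrary Lipschitz nonlinearity and a constant signal-to-noise ratio, and we prove matching upper and lower bounds.

**Our contributions are the following.**

1. We give a sampler with KL error $Cne^{-c/\lambda}$ for any sequence of adaptively chosen Lipschitz observations (Theorem 1). Its analysis rests on a matrix entropy that counts the slow modes of the posterior.
2. We prove a matching black-box lower bound (Theorem 2). Observations of arbitrarily small total strength can concentrate a fixed fraction of the uncertainty into a search problem of exponential size.
3. We deduce that a polylogarithmic ratio between the noise levels of consecutive scales makes the score of every Lipschitz multi-scale flow computable in polynomially many evaluations.
4. We quantify the benefit of diffusing the condition, and bound from below the loss of black-box conditional score estimators.

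## 2. Notation

- **Constants.** $c$ and $C$ are positive universal constants that may change from line to line.
- **Distributions.** $\gamma_n=\mathcal N(0,I_n)$, and $\pi(f)$ is the mean of $f$ under $\pi$. Logarithms are natural.
- **Vector-valued functions.** Variances, covariances and Dirichlet forms are summed over components. Matrix norms are Hilbert–Schmidt.
- **Blocks.** $y^{<j}$ denotes all blocks that precede $y^j$.
- **Matrix entropy.** $S(\rho)=-\operatorname{tr}\rho\log\rho$ for positive semidefinite $\rho$ of trace one.

## 3. Methods

### 3.1 Background: sequential Gaussian observations

Both applications reduce to one problem. Let $X\sim\gamma_n$, and observe

$$Y^j=F_j(X;Y^{<j})+Z^j,\qquad j=1,\dots,J,\tag{1}$$

where the $Z^j$ are independent standard Gaussian vectors of any dimensions. Each $F_j$ is measurable and $L_j$-Lipschitz in its first argument. We say that this channel has **leakage at most $\lambda$** if $\sum_jL_j^2\le\lambda$.

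An *evaluation* returns $F_j(x;y^{<j})$ at chosen arguments. A *sampler* receives $Y$, makes evaluations, and outputs a point with law $\hat p(\cdot|Y)$. Its *error* is

$$\mathbb E\,\mathrm{KL}\big(p(\cdot|Y)\,\|\,\hat p(\cdot|Y)\big).$$

This is the excess negative log-likelihood, the direction of KL used in [1]. Outputting a prior sample has error $I(X;Y)\le\lambda n/2$.

We reveal the observations continuously. Put $F_t=F_j(\cdot\,;Y^{<j})$ for $t\in[j-1,j)$, and let $dY_t=F_t(X)\,dt+dW_t$, so that $Y^j=Y_j-Y_{j-1}$. Given $Y$, this path consists of Brownian bridges independent of $X$. The posterior at time $t$ is

$$\pi_t(dx)\propto\Lambda_t(x)\,\gamma_n(dx),\qquad \Lambda_t(x)=\exp\Big(\int_0^t\langle F_u(x),dY_u\rangle-\tfrac12\int_0^t|F_u(x)|^2du\Big).$$

The process $\pi_t$ is a nonlinear form of Eldan's stochastic localization [11], and $\pi_J=p(\cdot|Y)$.

### 3.2 The cost of denoising

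**Theorem 1.** *Let $\lambda,\varepsilon\in(0,1]$. One sampler, using $\mathrm{poly}(n,J,1/\varepsilon)$ evaluations, has error at most*

$$Cn\,e^{-c/\lambda}+\varepsilon$$

*on every channel with leakage at most $\lambda$.*

**Theorem 2.** *Let $\lambda\in(0,1]$, and suppose that $k:=ne^{-C/\lambda}\ge1$. There is a family of channels with leakage at most $\lambda$, with $J=O(\log(2/\lambda))$ rounds and at most $2n$ observed coordinates, with the following property. Every sampler that makes at most $e^k$ evaluations has error at least $k$ on some member of the family.*

The proofs can be found in Appendices A.3 and A.4.

#### 3.2.1 Sampling

The sampler has a step size $h$, a path length $T$ and a number of proposals $N$. Put $\delta^2=1/(8n)$.

1. Form a grid $0=t_0<t_1<\dots$ in $[0,J]$ from the integers and a uniformly random shift of $h\mathbb Z$. Sample $Y_t$ on this grid given $Y$, and draw $x\sim\gamma_n$.
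2. At time $t_k$, set $\omega_1=x$. For $i<T$, let $U=\omega_i+\delta G$ with $G\sim\gamma_n$. Draw $N$ points from $\gamma_n(\cdot|U)$, the prior conditioned on this noisy observation. Choose $\omega_{i+1}$ among them with probability proportional to $\Lambda_{t_k}$.
3. Replace $x$ by $\omega_i$ with probability proportional to $\Lambda_{t_{k+1}}(\omega_i)/\Lambda_{t_k}(\omega_i)$. Return to step 2 until time $J$, and then output $x$.

Step 2 is an approximate proximal sampler [12]. Step 3 reweights a whole trajectory, as in waste-free sequential Monte Carlo [13]. Annealing through noisier measurements appears in [7], and forward-KL analysis of annealing in [14].

The arithmetic cost is also polynomial in $n$, $J$, $1/\varepsilon$ and the dimension of $Y$.

#### 3.2.2 Sources of error

At constant leakage the posterior need not mix. The sampler pays only for the part of the next observation that its chain cannot average out. For $\kappa>0$, define the *slow variance*

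$$\mathcal V_\kappa(t)=\sup_f\Big\{2\operatorname{Cov}_{\pi_t}(F_t,f)-\operatorname{Var}_{\pi_t}f-\kappa\,\pi_t(|\nabla f|^2)\Big\},$$

where $f$ ranges over bounded smooth vector-valued functions with bounded derivatives.

**Theorem 3.** *If the leakage is at most $\lambda\le1$, then*

$$\int_0^J\mathbb E\,\mathcal V_\kappa(t)\,dt\le Cne^{-c/\lambda}+\frac{Cn}{\kappa\lambda}.$$

The proof can be found in Appendices A.1 and A.2. Localization usually transfers mixing from the posteriors to the prior [9, 10]. Here we go in the other direction, without log-concavity.

Our potential is the constrained free energy of density functional theory [15, 16]. We bound its second derivative using the Duhamel inner product and a double commutator identity, tools familiar from [17].

#### 3.2.3 Why some error remains

A weak observation of $|X_i|$ occasionally has very large noise. The posterior of $X_i$ then becomes wider than the prior, while its sign stays unknown. A later round can select these coordinates, combine them and repeat. Wider variables need less leakage to be observed, so the total leakage is summable.

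After $O(\log(2/\lambda))$ rounds, a fraction $e^{-C/\lambda}$ of the directions are wide enough to carry an error-correcting code. A last round asks for a search among its codewords. Elder [18] earlier combined adaptive queries with codes to create posterior uncertainty, in a statistical setting.

### 3.3 Application to multi-scale diffusion

Consider data $x=(x^0,\dots,x^J)\in\mathbb R^d$ produced by a multi-scale flow with additive couplings [19], together with a non-uniformly noised copy:

$$x^j=g_j(x^{<j})+\eta_j\xi_j,\qquad y^j=x^j+\sigma_jz_j .$$

Here $g_0=0$, $\eta_j>0$, and the $\xi_j,z_j$ are independent standard Gaussian vectors. The value $\sigma_j=\infty$ means that scale $j$ is unobserved.

Let $\alpha_j=\eta_j^2/(\eta_j^2+\sigma_j^2)$. Rotating $(\xi_j,z_j)$ gives independent standard Gaussian vectors $(Z^j,\zeta_j)$ with

$$y^j=g_j(x^{<j})+\sqrt{\eta_j^2+\sigma_j^2}\,Z^j,\qquad x^j=\alpha_jy^j+(1-\alpha_j)g_j(x^{<j})+\eta_j\sqrt{1-\alpha_j}\,\zeta_j.\tag{2}$$

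By the second equation, $x^{<j}$ is a known function of $\zeta$ and $y^{<j}$. The first is then a channel of the form (1), with signal $\zeta$ and $F_j=g_j(x^{<j})/\sqrt{\eta_j^2+\sigma_j^2}$. We call its leakage the leakage of the flow at noise levels $\sigma$. It measures how strongly the finer observations depend on what is still uncertain at coarser scales.

Theorem 1 therefore applies to the denoising distribution $p(x|y)$. Conversely, every channel (1) arises in this way: take $x^0=X$, $x^j=Y^j$, $\eta_j=1$, $\sigma_0=\infty$ and $\sigma_j=0$ for $j\ge1$. The channels of Theorem 2 give flows with $d\le3n$. So the worst-case error over flows is $d\,e^{-\Theta(1/\lambda)}$.

**Corollary 1.** *Suppose that every $g_j$ is $L$-Lipschitz, with $L\ge1$, and that $\sigma_j\ge R\sigma_{j-1}$ for all $j$, with $R\ge4L\sqrt J$. Then $\mathrm{poly}(d,1/\varepsilon)$ evaluations suffice to sample $p(x|y)$ with error*

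$$Cd\exp\big(-cR^2/(JL^2)\big)+\varepsilon .$$

*If $R\ge CL\sqrt{J\log(2d/\varepsilon)}$, they also suffice to compute the normalized score $(\sigma_j\nabla_{y^j}\log p(y))_j$ of the blocks with $0<\sigma_j<\infty$ to mean squared error $\varepsilon$.*

The proof can be found in Appendix A.5. A schedule that keeps this ratio has a tractable score at all times, whatever the couplings are.

### 3.4 Application to conditional generation

Let the target be $x=\mathcal G(X)$ for a generator $\mathcal G$, and let the condition be $A(x)$ for a possibly nonlinear operator $A$. The multi-speed estimator of [1] uses the diffused condition $y_t=A(x)+\sigma^yZ$. Theorem 1 with $J=1$ gives the following.

**Corollary 2.** *If $A\circ\mathcal G$ is $L$-Lipschitz and $\sigma^y\ge L$, then $\mathrm{poly}(n,1/\varepsilon)$ evaluations suffice to sample $p(x|y_t)$ with error $Cn\exp(-c(\sigma^y/L)^2)+\varepsilon$.*

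The lower bound also applies to conditional score estimators. Let $X_\tau=X+\tau^{-1/2}G$ with $G\sim\gamma_n$.

**Corollary 3.** *In Theorem 2, enlarge $C$ and assume $k\ge\log n$. Every denoiser $\hat m$ that makes at most $e^k$ evaluations per call satisfies*

$$\frac12\int_0^n\mathbb E\,\big|\hat m(X_\tau,Y,\tau)-\mathbb E[X|X_\tau,Y]\big|^2\,d\tau\ \ge\ k$$

*on some member of the family.*

The integral is the excess conditional denoising loss under likelihood weighting. The proof can be found in Appendix A.5.

## 4. Comparison of the regimes

Table 1 collects the consequences of Theorems 1 and 2 for large $n$.

**Table 1.** Worst-case error on channels with leakage at most $\lambda$.

| Leakage | Attainable with polynomially many evaluations | Unavoidable |
|---|---|---|
| $\lambda\le c/\log n$ | $1/n$ | |
| $C/\log n\le\lambda\le1$ | $Cne^{-c/\lambda}$ | $\sqrt n$, even with $e^{\sqrt n}$ evaluations |
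| fixed $\lambda\le1$ | $Cne^{-c/\lambda}$ | $ne^{-C/\lambda}$, even with $e^{\Omega(n)}$ evaluations |

In the first row, Pinsker's inequality gives accuracy in total variation. In the other rows the upper bound is a likelihood guarantee. There we do not claim that typical samples are close to the posterior, or that the score is computed.

## 5. Conclusions and future work

The worst-case price of letting scales overlap is $e^{-\Theta(1/\lambda)}$ nats per coordinate. It falls very quickly as the noise levels separate, but it is positive at every fixed leakage. The threshold for accurate denoising is $\lambda\asymp1/\log n$.

The lower bound uses several rounds, which depend discontinuously on earlier observations. It does not show that Corollaries 1 and 2 are sharp. In particular, it remains open whether a small constant leakage suffices for accurate sampling when $J=1$. Theorem 2 shows that a proof would have to use the absence of feedback. All our results assume access to the flow, and learning it from samples is a separate question.

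## A. Proofs

### A.1 A matrix entropy for slow modes

Let $\Omega$ be a finite set, and let $K$ be a symmetric nonnegative matrix on $\Omega$ with zero diagonal. Assume that its graph is connected and has degrees at most $2n$. For a positive probability vector $\pi$, put $\varphi=\sqrt\pi$. Write $\Delta f=f(x')-f(x)$.

The rates $a(x,x')=K(x,x')\varphi(x')/\varphi(x)$ define a $\pi$-reversible chain. Set

$$\mathcal Af(x)=-\sum_{x'}a\,\Delta f,\quad P_v=e^{-v\mathcal A},\quad\Gamma(f,g)(x)=\tfrac12\sum_{x'}a\,\Delta f\,\Delta g,\quad\mathcal E(f)=\pi(\Gamma(f,f)).$$

For $s>0$, define

$$\Psi_s(\pi)=\max_\xi\big\{S(\pi(\xi\xi^\top))-s\,\mathcal E(\xi)\big\}\ \ge0,\tag{3}$$

where $\xi$ maps $\Omega$ to unit vectors of any Euclidean space. Informally, for a mixture of separated, rapidly mixing clusters, $\Psi_s$ is the entropy of the cluster weights.

The matrix $\rho(x,x')=\varphi(x)\varphi(x')\langle\xi(x),\xi(x')\rangle$ ranges over all positive semidefinite matrices with diagonal $\pi$. It has the same nonzero eigenvalues as $\pi(\xi\xi^\top)$, and

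$$\mathcal E(\xi)=\sum_{x,x'}K(x,x')\big(\varphi(x)\varphi(x')-\rho(x,x')\big),$$

with all terms nonnegative. Identify functions on $\Omega$ with diagonal matrices. We claim that

$$\Psi_s(\pi)=\min_V\big\{\log\operatorname{tr}e^{sK+V}-\pi(V)\big\}-s\langle\varphi,K\varphi\rangle.\tag{4}$$

The inequality $\le$ is the Gibbs variational principle $\log\operatorname{tr}e^H=\max_\rho\{S(\rho)+\operatorname{tr}\rho H\}$. Modulo constants, the function in braces is coercive and has a positive definite Hessian, given below. So it has a minimizer, which depends smoothly on $(s,\pi)$. At that minimizer, $\rho\propto e^{sK+V}$ has diagonal $\pi$ and gives equality.

From now on $\rho$ is this matrix, and $\mathsf e$ is the corresponding value of $\mathcal E(\xi)$. Thus $\Psi_s$ is smooth, $\partial_s\Psi_s=-\mathsf e$, and $S(\rho)=\Psi_s+s\mathsf e$. Choosing $V=-sK\varphi/\varphi$ in (4) gives

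$$\Psi_s(\pi)\le\log\operatorname{tr}e^{-s\mathcal A}.\tag{5}$$

Let $\psi_k$ be orthonormal eigenvectors of $\rho$, with eigenvalues $p_k>0$, and write $f_{kl}=\langle\psi_k,f\psi_l\rangle$. For a pair $(k,l)$, let $p^+$ and $p^-$ be the larger and smaller of $p_k,p_l$. Put

$$\theta=\log(p^+/p^-),\qquad\bar p=(p^+-p^-)/\theta,\qquad\|f\|_\pm^2=\sum_{k,l}p^\pm|f_{kl}|^2,$$

with $\bar p=p^+$ if $\theta=0$. The $L^2(\pi)$ norm is $\|f\|^2=\sum\frac12(p^++p^-)|f_{kl}|^2$. By Duhamel's formula, the Hessian in (4) in direction $u$ is $\sum\bar p\,u_{kl}^2-\pi(u)^2$.

**Lemma 1.** *Let $F$ be vector-valued, with $\Gamma(\langle w,F\rangle,\langle w,F\rangle)\le\ell^2$ everywhere for all unit vectors $w$, and with $|\Delta F|\le\ell$ on every edge. Put $h=F-\pi(F)$ and*

$$\Psi''=\sum_i\frac{d^2}{d\epsilon^2}\Big|_{\epsilon=0}\Psi_s\big((1+\epsilon h_i)\pi\big).$$

*There is a universal $C_1$ such that, for $s\ge1$ and $r>0$,*

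$$\Psi''\le C_1\ell^2\big(s^2\mathsf e+r\Psi_s+nse^{-r/(2s)}\big)-\tfrac1{64}\|P_rh\|^2 .$$

*Proof.* The matrix $(\Gamma(F_i,F_j)(x))_{ij}$ has operator norm at most $\ell^2$ and rank at most $2n$. Hence

$$\sum_i\Gamma(F_i,f)^2\le\ell^2\,\Gamma(f,f),\qquad\mathcal E(h)\le2n\ell^2.\tag{6}$$

For any function $f$ we have $[\log\rho,f]=s[K,f]$. Computing the inner product of $[\log\rho,f]$ and $[\rho,f]$ in both bases gives

$$\sum_{k,l}\theta(p^+-p^-)|f_{kl}|^2=s\sum_{x,x'}K(x,x')\rho(x,x')|\Delta f|^2\le2s\,\mathcal E(f).\tag{7}$$

**Step 1: the second derivative.** In direction $h_i\pi$, the last term of (4) has second derivative $\frac s2\mathcal E(h_i)$. Bound the minimum in (4) from above by evaluating it at $V+\epsilon u_i$. The bound is an equality at $\epsilon=0$, so for every $u$,

$$\Psi''\le\tfrac s2\mathcal E(h)+\sum_{k,l}\big(\bar p\,|u_{kl}|^2-(p^++p^-)\,u_{kl}\cdot h_{kl}\big).$$

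Let $g=P_rh$ and take $u=\frac s2\mathcal Ah+\frac18g$. Define $b$ and $w$ by

$$\tfrac s2(\mathcal Ah)_{kl}=\tfrac\theta2h_{kl}+s\,b_{kl},\qquad w_{kl}=s\,b_{kl}+\tfrac18g_{kl}.$$

Then $u_{kl}=\frac\theta2h_{kl}+w_{kl}$, and the summand equals

$$-\tfrac\theta4(p^+-p^-)|h_{kl}|^2-\theta p^-|h_{kl}|^2+\bar p\,|w_{kl}|^2-2p^-w_{kl}\cdot h_{kl}.$$

Drop the second term. By (7), the first term and $\frac s2\mathcal E(h)$ together contribute

$$\tfrac s4\sum K(x,x')\big(\varphi(x)\varphi(x')-\rho(x,x')\big)|\Delta h|^2\le\tfrac s4\ell^2\mathsf e.$$

Therefore

$$\Psi''\le\tfrac s4\ell^2\mathsf e+\sum_{k,l}\big(\bar p\,|w_{kl}|^2-2p^-w_{kl}\cdot h_{kl}\big).\tag{8}$$

**Step 2: the size of $b$.** Let $B_i=\frac12([K,h_i]+\mathcal Ah_i)$, where $\mathcal Ah_i$ is a diagonal matrix. A direct computation gives $B_i(\varphi f)=\varphi\,\Gamma(h_i,f)$. Also $\frac s2\mathcal Ah_i=sB_i-\frac12[\log\rho,h_i]$. So when $p_k\ge p_l$, the $i$-th component of $b_{kl}$ is $\langle\psi_l,B_i\psi_k\rangle$. Since $b$ is symmetric, (6) gives

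$$\|b\|_+^2\le2\sum_{k,i}p_k|B_i\psi_k|^2\le2\ell^2\sum_kp_k\,\mathcal E(\psi_k/\varphi)=2\ell^2\mathsf e.\tag{9}$$

**Step 3: the size of $h-g$.** Take $\xi_k=\sqrt{p_k}\,\psi_k/\varphi$, and define matrix-valued functions and a scalar by

$$\Sigma_v=P_v(\xi\xi^\top),\qquad\Xi_v=\Sigma_v^{1/2},\qquad\chi(v)=S(\rho)-\pi(S(\Sigma_v))\ge0.$$

Here $\pi(\Sigma_v)=\operatorname{diag}(p_k)$, and $\Sigma_v(x)$ is positive definite for $v>0$. The scalar inequality $(y-z)(\log y-\log z)\ge4(\sqrt y-\sqrt z)^2$ extends to traces, by expanding in the eigenbases of the two matrices. Hence

$$-\chi'(v)=\tfrac12\sum_{x,x'}\pi(x)a(x,x')\operatorname{tr}(\Delta\Sigma_v\,\Delta\log\Sigma_v)\ge4\,\mathcal E(\Xi_v).\tag{10}$$

View $\Xi_v(x)$ as a unit vector in $\mathbb R^\Omega\otimes\mathbb R^\Omega$. The projection onto it has partial trace $\Sigma_v(x)$. Let $M$ be the $\pi$-average of these projections. Their average relative entropy to $M$ is $S(M)$, and after the partial trace it is $\chi(v)$. Matrix relative entropy does not increase under partial traces [20]. So (3) and (10) give

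$$\chi(v)\le S(M)\le\Psi_s+s\,\mathcal E(\Xi_v)\le\Psi_s-\tfrac s4\chi'(v).\tag{11}$$

Now let $f=\mathcal AP_vh$, and let $\Theta_i$ be the symmetric matrix with entries $\sqrt{p^-/p^+}\,(f_i)_{kl}$. Then $\sum_i\pi(|\Theta_i\Xi_v|^2)\le\|f\|_-^2$. By reversibility,

$$\|f\|_-^2=\sum_i\pi\big(f_i\operatorname{tr}\Theta_i\Sigma_0\big)=\sum_i\pi\big(\Gamma(F_i,\operatorname{tr}\Theta_i\Sigma_v)\big)=2\sum_i\pi\big(\langle\Theta_i\Xi_v,\Gamma(F_i,\Xi_v)\rangle\big).$$

The last equality uses $\Delta\operatorname{tr}\Theta\Xi^2=\operatorname{tr}\Theta(\Xi(x)+\Xi(x'))\Delta\Xi$ and the symmetry between $x$ and $x'$. Cauchy–Schwarz, (6) and (10) give $\|f\|_-\le\ell\sqrt{-\chi'(v)}$.

We integrate this over $[0,r]$ in two parts. While $z=\chi-\Psi_s$ is positive, (11) gives $\sqrt{-z'}\le-\frac{\sqrt s}{2}z'/\sqrt z$. Since $z(0)=s\mathsf e$, this part contributes at most $s\sqrt{\mathsf e}$. Afterwards $\chi$ decreases by at most $\Psi_s$, which contributes at most $\sqrt{r\Psi_s}$ by Cauchy–Schwarz. Since $h-g=\int_0^r\mathcal AP_vh\,dv$,

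$$\|h-g\|_-\le\ell\big(s\sqrt{\mathsf e}+\sqrt{r\Psi_s}\big).\tag{12}$$

**Step 4: the size of $g$.** Considering $\theta\le1$ and $\theta>1$ separately,

$$\bar p\le\tfrac12(p^++p^-)\le2p^-+\theta(p^+-p^-).$$

So $\|g\|^2\le2\|g\|_-^2+2s\mathcal E(g)$ by (7). Splitting the spectrum of $\mathcal A$ at $1/(4s)$ gives $2s\mathcal E(g)\le\frac12\|g\|^2+2se^{-r/(2s)}\mathcal E(h)$. Therefore

$$\|g\|^2\le4\|g\|_-^2+E,\qquad E=8n\ell^2se^{-r/(2s)}.\tag{13}$$

**Step 5: conclusion.** Put $\beta=s\|b\|_+$, $\mu=\|g\|_-$ and $\nu=\|h-g\|_-$. By (13), the sum in (8) is at most

$$2\beta^2+\tfrac1{32}(4\mu^2+E)+2\beta(\mu+\nu)-\tfrac14\mu^2+\tfrac14\mu\nu\ \le\ C(\beta^2+\nu^2)+E-\tfrac1{16}\mu^2 .$$

Inserting (9), (12) and $\mu^2\ge(\|g\|^2-E)/4$ proves the lemma. ∎

### A.2 The slow variance along the observation process

*Proof of Theorem 3.* For $t\in[j-1,j)$,

$$\mathbb E\,\mathcal V_\kappa(t)\le\mathbb E\operatorname{Var}_{\pi_t}F_t\le\mathbb E|F_t(X)-F_t(0)|^2\le L_j^2n.\tag{14}$$

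So we may assume $s_0:=1/(8C_1\lambda)\ge1$. Suppose first that the $F_j$ and their second derivatives in $x$ are bounded, uniformly in the feedback variable.

**A finite model.** Replace $\gamma_n$ by the law $\mu_M$ of $M^{-1/2}\sum_{i\le M}\epsilon_i$, where the $\epsilon_i$ are independent and uniform in $\{\pm1\}^n$. Flipping every sign at rate $1/2$ induces a reversible chain on the support of $\mu_M$, with rates $q$. Its steps have length $2/\sqrt M$, and its total rate in each coordinate is $M/2$. Its eigenvalues are $k_1+\dots+k_n$ with $0\le k_i\le M$.

Take $K(x,x')=\sqrt{q(x,x')q(x',x)}$. By (5), $\Psi_{s_0}(\mu_M)\le-n\log(1-e^{-s_0})\le2ne^{-s_0}$.

The posterior $\pi_t\propto\Lambda_t\mu_M$ has rates $a=q\sqrt{\Lambda_t(x')/\Lambda_t(x)}$. Let $\mathsf T$ be the first time that $|Y_t|=M^{1/4}$, or $J$ if this does not happen. Before $\mathsf T$ we have $a/q\to1$ uniformly as $M\to\infty$. Taylor's formula then gives $\Gamma(f,f)=|\nabla f|^2+o(1)$ uniformly, for $f$ with bounded first and second derivatives. So for large $M$, Lemma 1 applies to $F_t$ with $\ell_t^2=2L_j^2$.

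**Itô's formula.** Let $h_t=F_t-\pi_t(F_t)$. The filtering equation reads $d\pi_t(x)=\pi_t(x)\langle h_t(x),d\bar W_t\rangle$, where $\bar W$ is the innovation Brownian motion. Before $\mathsf T$, the vector $\pi_t$ stays in a compact subset of the open simplex. Put

$$\vartheta_t=\int_0^t\ell_u^2\,du\le2\lambda,\qquad s_t=s_0+2C_1s_0^2\vartheta_t\le2s_0,\qquad r=4s_0^2.$$

The drift of $\Psi_{s_t}(\pi_t)$ is $\frac12\Psi''-\dot s_t\mathsf e$. The term $-\dot s_t\mathsf e$ absorbs the term in $\mathsf e$ from Lemma 1. So the drift is at most

$$\tfrac12C_1\ell_t^2\big(r\Psi_{s_t}(\pi_t)+2ns_0e^{-s_0}\big)-\tfrac1{128}\|P_rh_t\|^2 .$$

Use the integrating factor $e^{-C_1r\vartheta_t/2}\in[e^{-s_0/2},1]$ and take expectations. Since $\Psi\ge0$,

$$\mathbb E\int_0^{\mathsf T}\|P_rh_t\|^2dt\le Cne^{-s_0/2}.$$

In the finite model, with $\mathcal E(f)$ in place of $\pi_t(|\nabla f|^2)$, the slow variance equals $\langle h_t,(1+\kappa\mathcal A)^{-1}h_t\rangle_{\pi_t}$. For $z\ge0$ we have $(1+\kappa z)^{-1}\le8e^{-2rz}+r/\kappa$. The bound (14) also holds for $\mu_M$. So the expected integral of the slow variance up to $\mathsf T$ is at most

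$$Cne^{-s_0/2}+r\lambda n/\kappa,$$

which is the required bound.

**Passing to the limit.** At time $t$, the law of the observation path has density $\mu_M(\Lambda_t)$ with respect to Wiener measure. Fix a continuous path, a time $t<J$ and a test function $f$. The function $\Lambda_t$ is bounded and continuous, and $\mathsf T=J$ for large $M$. By the central limit theorem, the density and the three terms in the definition of $\mathcal V_\kappa(t)$ converge to their Gaussian counterparts. A supremum of limits is at most the lower limit of the suprema. So Fatou's lemma under Wiener measure gives the bound for $\gamma_n$.

For general $F_j$, project its values onto the ball of radius $\nu$, and convolve in $x$ with $\mathcal N(0,\nu^{-2}I)$. This does not increase $L_j$, and the result converges pointwise to $F_j$ as $\nu\to\infty$. For a fixed path and time, the likelihoods are bounded uniformly in $x$ and $\nu$, and the maps have uniformly linear growth. Dominated convergence and the same application of Fatou's lemma finish the proof. ∎

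### A.3 The error of the sampler

*Proof of Theorem 1.* If $\lambda<\varepsilon/n$, output a prior sample. Otherwise use the sampler of Section 3.2.1, and condition on its grid.

Let $Q_t$ be the exact version of step 2. It draws $U=x+\delta G$ and then samples $\pi_t(\cdot|U)$. This kernel is reversible and positive semidefinite on $L^2(\pi_t)$.

**An ideal process.** Start from $x\sim\gamma_n$. At time $t_k$, do the following.

1. Run $Q_{t_k}$ from $x$ to obtain $\omega=(\omega_1,\dots,\omega_T)$.
2. Replace $x$ by a uniformly chosen $\omega_i$.
3. Generate the increment $\Delta Y$ over $[t_k,t_{k+1}]$ from the channel, with this new $x$ as the signal.

By induction, the observations have their true law, and given those up to $t_k$, the path $\omega$ is stationary with marginal $\pi_{t_k}$. So the final pair $(x,Y)$ has the law of $(X,Y)$.

Given $\omega$ and $\Delta Y$, the index $i$ has exactly the law used by the sampler. The sampler thus differs from the ideal process in only two ways. Its increment $\Delta Y$ is independent of $\omega$ given the earlier observations, and it approximates $Q_{t_k}$. By the chain rule and data processing, its error is at most

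$$\sum_kI\big(\omega;\Delta Y\,\big|\,Y_{t_0},\dots,Y_{t_k}\big)+\sum_{\text{uses of }Q}\mathbb E\,\mathrm{KL}\big(\pi_t(\cdot|U)\,\|\,\text{its approximation}\big),\tag{15}$$

with all expectations taken under the ideal process.

**The second sum.** Let $w$ be the density of $\pi_t(\cdot|U)$ with respect to $\gamma_n(\cdot|U)$. By Jensen's inequality, the point chosen among $N$ proposals has density at least $Nw/(w+N-1)$. So each term is at most $\mathbb E\,w(X)/N$.

Let $X'$ be an independent draw from $\gamma_n(\cdot|U)$. Then $\Lambda_t(X)/\Lambda_t(X')=e^{M+\langle M\rangle/2}$, where $M=\int\langle F_u(X)-F_u(X'),dW_u\rangle$ and $\langle M\rangle\le|X-X'|^2$. The vector $X-X'$ is centered Gaussian with covariance at most $2\delta^2I$. Using Jensen's inequality again,

$$\mathbb E\,w(X)\le\mathbb E\frac{\Lambda_t(X)}{\Lambda_t(X')}\le\mathbb E\,e^{|X-X'|^2}\le(1-4\delta^2)^{-n/2}\le2.$$

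**The first sum.** Fix a step of length $h'\le h$, starting at $t\in[j-1,j)$, and condition on the earlier observations. Let $H=F_t(x)$ for the new point $x$. Then

$$I(\omega;\Delta Y)=I(H;\Delta Y)-I(H;\Delta Y|\omega).$$

In a Gaussian channel, mutual information is half the integral of the minimum mean squared error over the signal-to-noise ratio [21]. By the filtering equation, that error decreases at rate $\mathbb E|\operatorname{Cov}|^2\le\mathbb E|H-F_t(0)|^4$, where $\operatorname{Cov}$ is the posterior covariance matrix of $H$. Averaging over the earlier observations, and using $\mathbb E|X|^4\le3n^2$, the term in (15) is at most

$$\tfrac12h'\,\mathbb EV_t+h'^2n^2L_j^4,\qquad V_t=\operatorname{Var}\Big(\frac1T\sum_iF_t(\omega_i)\Big).$$

Write $Q=Q_t$ and $\bar F=F_t-\pi_t(F_t)$. Then $V_t=\langle\bar F,\psi(Q)\bar F\rangle$, where $\psi(q)=T^{-2}\sum_{i,i'\le T}q^{|i-i'|}$. On $[0,1]$ we have $0\le\psi\le1$ and $(1-q)\psi(q)\le2/T$.

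For bounded $f$, we have $Qf(x)=\mathbb E\,\tilde f(x+\delta G)$, where $\tilde f(u)=\pi_t(f|U=u)$. So $Qf$ is an admissible test function. Gaussian integration by parts and Bessel's inequality give

$$\pi_t(|\nabla Qf|^2)\le\delta^{-2}\,\mathbb E\operatorname{Var}(\tilde f(U)|X)=\delta^{-2}\langle f,Q(1-Q)f\rangle.$$

Consequently

$$2\langle\bar F,Qf\rangle-\|Qf\|^2\le\mathcal V_\kappa(t)+\kappa\delta^{-2}\langle f,(1-Q)f\rangle.$$

This extends by continuity to $f\in L^2(\pi_t)$. Take $f=\psi(Q)\bar F$. Since $2q\psi-q^2\psi^2\ge q\psi\ge\psi-2/T$, we obtain

$$V_t\le\mathcal V_\kappa(t)+\frac2T(1+8n\kappa)\operatorname{Var}_{\pi_t}F_t.$$

**Choice of parameters.** Average over the shift of the grid. The steps starting at shifted points contribute at most $\int_0^J\mathbb E\mathcal V_\kappa(t)\,dt$ to $\sum h'\,\mathbb E\mathcal V_\kappa$. By (14), those starting at integers contribute at most $hn$. There are at most $J(1/h+2)$ steps. Theorem 3 therefore bounds (15) by

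$$Cne^{-c/\lambda}+\frac{Cn}{\kappa\lambda}+2hn^2+\frac{n(1+8n\kappa)}T+\frac{2TJ(1/h+2)}N .$$

Recall that $1/\lambda\le n/\varepsilon$. Choose $\kappa$, $1/h$, $T$ and $N$, in this order, polynomially large so that each of the last four terms is at most $\varepsilon/4$. Each value of $\Lambda_t$ costs at most $J$ evaluations. ∎

### A.4 The lower bound

We use the existence of expander codes [22] in the following form. There are constants $d_0$ and $\beta>0$ such that, for every large even $m$, some matrix $H\in\mathbb F_2^{(m/2)\times m}$ has at most $d_0$ ones in every row and column and satisfies

$$\operatorname{wt}(Hv)\ge\operatorname{wt}(v)\qquad\text{whenever }\operatorname{wt}(v)\le\beta m.\tag{16}$$

Here $\operatorname{wt}$ is Hamming weight. We identify bits with signs. Decrease $\beta$ so that Hamming balls of radius $\beta m$ have at most $2^{m/4}$ points. Fix the constants $\delta=\beta/256$ and $\eta=\delta/(4d_0)$, and choose $A\ge1$ with $\mathbb P(|\mathcal N(0,1)|\ge A)\le\delta/4$.

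*Proof of Theorem 2.* Write $\bar\Phi$ for the standard Gaussian tail.

**Amplification rounds.** Put

$$D_j=\eta\,(1.2)^j,\qquad\ell_j^2=\frac\lambda{12}(1.2)^{-j},\qquad a_j=\ell_jD_j,\qquad K_0=5\log(4/\eta).$$

The variables of level $0$ are the coordinates of $X$. Given the variables of level $j$, pair them in order, discarding one if necessary. For each pair $(u,u')$, set $v=(u+u')/\sqrt2$ and observe

$$\ell_j\min\big(|v|,\sqrt2D_j\big)+Z.$$

Keep $v$ for level $j+1$ if this observation is at least $\sqrt2a_j+K_0/a_j$. Unused observation coordinates are pure noise.

Given the earlier observations, the $v$'s are orthonormal linear functions of $X$. So this round is $\ell_j$-Lipschitz, and $\sum_j\ell_j^2\le\lambda/2$.

Condition on all keep-or-discard decisions below level $j$. We claim that the variables of level $j$ are then independent and identically distributed, symmetric, and satisfy $\mathbb P(|u|<D_j)\le\eta$. This holds at level $0$. Independence and symmetry pass to the next level, because each decision depends only on $|v|$ and its own noise.

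With probability at least $1/4$, the two members of a pair have the same sign and both have size at least $D_j$. So $v$ is kept with probability at least $p_j:=\frac14\bar\Phi(K_0/a_j)$. On the other hand,

$$\mathbb P\big(|v|<D_{j+1},\ v\text{ is kept}\big)\le\bar\Phi(K_0/a_j+0.2a_j)\le e^{-0.2K_0}\bar\Phi(K_0/a_j)=\eta\,p_j.$$

This proves the claim.

Stop at the first level $J_0$ at which $D:=D_{J_0}$ satisfies $\lambda D^2\ge2A^2(d_0^2+4/\beta)$. Then $J_0=O(\log(2/\lambda))$. Since $a_j^2=\lambda\eta^2(1.2)^j/12$, we have $\sum_ja_j^{-2}\le C/\lambda$. Hence

$$\bar n:=n\prod_{j<J_0}(p_j/6)\ge ne^{-C'/\lambda}$$

for a universal $C'$. Let $m$ be the largest even integer not exceeding $\bar n$. By enlarging the constant $C$ in the theorem, we may assume that $m/k$ exceeds any prescribed constant.

By Chernoff's bound at each level, at least $m$ variables survive, except with probability $Ce^{-cm}$. If fewer survive, let the remaining maps be zero. Otherwise call the first $m$ survivors $u_1,\dots,u_m$, and set

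$$s_i=\operatorname{sign}u_i,\qquad b_i=s_i\min(|u_i|/D,1).$$

The map $x\mapsto b(x)$ is $1/D$-Lipschitz.

**The syndrome round.** For each row of $H$, observe $A\prod_ib_i+Z$, where the product runs over the support of that row. This round is $Ad_0/D$-Lipschitz. Let $z$ be the vector of signs of these observations.

Among the sign vectors $c$ with $\operatorname{wt}(Hc\oplus z)\le\delta m$, fix a maximal subset $\mathcal C_z$ whose Hamming distances exceed $\beta m$. Put $\varrho=\sqrt{\beta m}$. The open Euclidean balls $B_c$ of radius $\varrho$ around the points $c\in\mathcal C_z$ are disjoint.

**The search round.** The family of channels is indexed by a table of labels $w(z,c)\in\{\pm1\}^m$. Define

$$F_J=A\min\big(1,\,2-2|b-c|/\varrho\big)\,w(z,c)\quad\text{if }b\in B_c,$$

and $F_J=0$ outside the balls. This round is $2A/(D\sqrt\beta)$-Lipschitz. By the choice of $D$, the total leakage is at most $\lambda$. There are at most $n+3m/2\le2n$ observed coordinates. An evaluation reveals at most one label. We choose the labels independently and uniformly at random.

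**The posterior finds the right ball.** Let $\mathcal H$ be the event that:

- at least $m$ variables survive;
- at most $\delta m/(2d_0)$ of the $|u_i|$ are smaller than $D$;
- in each of the last two rounds, at most $\delta m/2$ noise coordinates have size at least $A$.

By Hoeffding's inequality, $\mathbb P(\mathcal H^c)\le Ce^{-cm}$. On $\mathcal H$ we have $\operatorname{wt}(Hs\oplus z)\le\delta m$. By maximality, some $c^*\in\mathcal C_z$ is within Hamming distance $\beta m$ of $s$. By (16), that distance is at most $2\delta m$. So

$$|b(X)-c^*|\le\sqrt{\delta m}+2\sqrt{2\delta m}\le\varrho/4,\qquad Y^J=Aw(z,c^*)+Z^J.\tag{17}$$

Call a point $x$ *successful* if $b(x)\in B_c$ for some $c$ with $\langle w(z,c),\operatorname{sign}Y^J\rangle\ge m/2$. If too few variables survive, no point is successful. On $\mathcal H$, the point $X$ is successful.

**A sampler does not find it.** Fix $Y^{<J}$ with at least $m$ survivors. For $v\in\ker H$, negate all coordinates of $X$ in the support of each $u_i$ with $v_i=1$. This preserves the prior and the maps of all rounds before the last. Indeed, the support of each earlier linear function is either contained in that of $u_i$ or disjoint from it, and the parity products are unchanged.

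So the conditional law of $s$ given $Y^{<J}$ is invariant under a free action of a group of size at least $2^{m/2}$. If $b\in B_c$, then $s$ is within Hamming distance $\beta m$ of $c$. Hence, for every $c\in\mathcal C_z$,

$$\mathbb P\big(b(X)\in B_c\,\big|\,Y^{<J}\big)\le2^{-m/4}.\tag{18}$$

Consider a sampler with $q$ evaluations, and count its output as one more evaluation. Generate the table from an independent uniform table $w'$ and an independent uniform label $w^*$. To do so, overwrite with $w^*$ the entry of $w'$ for the ball containing $b(X)$, if there is one.

Compare the real run with a run on table $w'$ and input $(Y^{<J},Aw^*+Z^J)$. By (17), the two runs agree on $\mathcal H$ unless the second one reads the overwritten entry.

The second run is independent of $X$ given $Y^{<J}$. By (18), it reads that entry with probability at most $(q+1)2^{-m/4}$. Each new label that it reads is uniform and independent of its input. So its output is successful with probability at most $(q+1)e^{-m/8}$. Altogether, the real output is successful with probability at most $C(q+1)e^{-cm}$.

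**Conclusion.** Apply data processing to the event of success, under the joint laws of the table, the observations and the point. The error, averaged over the table, is at least

$$\tfrac12\big(cm-\log(q+1)-C\big)-\log2 .\tag{19}$$

For $q\le e^k$ this is at least $k$, because $m/k$ is large. Some fixed table does at least as badly as the average. ∎

### A.5 Proofs of Corollaries 1 and 3

*Proof of Corollary 1.* For fixed $y$, let $M_j$ be the Lipschitz constant of the map $\zeta\mapsto(x^0,\dots,x^j)$ in (2). Then $M_0\le\sigma_0$ and $M_j\le(1+L)M_{j-1}+\sigma_j$. Since $R\ge4L$, induction gives $M_j\le2\sigma_j$. The leakage is therefore at most

$$\sum_{j\ge1}\frac{L^2M_{j-1}^2}{\sigma_j^2}\le\frac{4JL^2}{R^2}\le1,$$

where terms with $\sigma_j\in\{0,\infty\}$ are zero. Apply Theorem 1 to $\zeta$, and push the sample forward to $x$.

The normalized score is $-\mathbb E[z|y]$, and $z$ is a function of $(x,y)$. Run the sampler $N$ times independently. Project each resulting value of $z$ onto the ball of radius $B$, and average. If the sampler has error $\varepsilon'$, then Pinsker's inequality and $\mathbb E|z|^4\le3d^2$ bound the mean squared error by

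$$C\big(B^2/N+B^2\varepsilon'+d^2/B^2\big).$$

Take $B^2=Cd^2/\varepsilon$ and $N=CB^2/\varepsilon$. It remains to have $\varepsilon'\le c\varepsilon^2/d^2$, which the stronger condition on $R$ provides. ∎

*Proof of Corollary 3.* Let $\mathcal L$ be the left-hand side, averaged over the table. Realize the noisy targets as $\tau X_\tau=\tau X+B_\tau$ for a Brownian motion $B$. Given $Y$, this process solves an SDE with unit noise and drift $m_\tau=\mathbb E[X|X_\tau,Y]$.

Simulate that SDE on $[0,n]$, with the drift replaced by $\hat m$ frozen on a uniformly shifted grid of mesh $1/n$. Use zero drift before the first grid point. The process $m_\tau$ is a martingale with $\mathbb E|m_\tau|^2\le n$. So Girsanov's theorem bounds the KL divergence from the true path law to the simulated one by $\mathcal L+1$, on average over the shift.

Under the true law, the endpoint $X_n$ satisfies $\mathbb E|X_n-X|^2=1$. By the slack in (17), it is successful with probability at least $1/2$. The simulation makes at most $(n^2+1)e^k\le e^{4k}$ evaluations. So (19) applies to it and gives $\mathcal L+1\ge k+1$, once $m/k$ is large enough. ∎
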